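# The Asymptotically Least Safe Distance for Cooperative Adaptive Cruise Control under Gaussian Radar Noise and Late Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Silva and Lin certified a control envelope for cooperative adaptive cruise control (CACC) under delay and packet loss, assuming exact sensors. We ask how short the following distance can be when the readings carry Gaussian noise and the risk of an active collision is bounded over the whole trip. The bound must hold for every loss pattern and every lead vehicle with bounded acceleration, even one that reacts to the follower's past readings. The distance is measured without losses, behind a lead vehicle that holds a given constant-speed trajectory. In the limit of small noise, small risk and exponentially long trips, we determine the least distance by a variational formula. The lower bound covers every controller. An envelope that audits the lead vehicle's past behavior meets it, and no envelope based on a bounded window of readings does. As a consequence, accurate packets of known age can shrink the sensing margin by an arbitrarily large factor, however late they arrive.

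## I. Introduction

The capacity of a lane depends on how closely vehicles can follow each other without risking a collision. CACC aims to shorten this distance by sharing wheel speeds over a wireless network, because speeds inferred from radar are uncertain. The shared speeds, however, may be late or lost.

Formal verification treats this problem through control envelopes, which are sets of permitted accelerations. Loos et al. verified envelopes for an ideal network [2] and for a lossy network with a timeout [3]. Da Silva and Lin [1] covered both delay and loss without help from a driver. They proved passive safety: the follower never causes a collision. In their envelope, a packet of age $\tau$ reporting speed $V$ certifies only the speed $(V-B\tau)_+$, where $B$ is the maximum deceleration. The packet is therefore worthless once $\tau\ge V/B$. They suggest using the effect of delay on the safe distance to balance communication against control. Their model cannot settle that balance, since it leaves out the radar uncertainty that motivates the communication.

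We add this uncertainty and find the limit of all possible improvements, in the asymptotic regime of Section II. The limit is set by a lead vehicle that makes many brief attempts to brake. It continues an attempt while the noise happens to hide it, and abandons it otherwise. The follower's defense is to detect the abandoned attempts afterwards, and old packets are useful for that purpose.

The result relates to earlier work as follows.

- In contrast to [1]–[3], we bound what any controller can achieve with noisy readings, and we match the bound.
- The analyses of collision risk in [4] and of noisy communication in [5] concern prescribed linear controllers. Here the controller may be nonlinear, randomized and of unlimited memory.
- The follower in [6] gains throughput by trusting announced plans, at the cost of its safety guarantee. The margins in [7] are learned from data and control the risk per step. Our guarantee covers the whole trip and every lead strategy.
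- Optimal widths of confidence intervals and bands are studied in [8]–[11], where the signal is fixed before the noise is drawn and all data are available at once. Here the signal reacts to the noise, and each decision precedes part of the evidence about it.

Several tools are borrowed. The function $G$ below is a modulus of continuity in the sense of [8]. The function $\psi$ is Ingster's sparse detection boundary [12] in other coordinates, and the audit is a sequential form of higher criticism [13]. Hiding rare actions in noise is the idea behind covert communication [14] and stealthy attacks on control systems [15].

Section II states the problem, and Section III defines the critical margin. Section IV proves the lower bounds. Section V constructs the envelope, and Section VI verifies it and gives the main theorem with examples. Section VII concludes.

## II. System Model and Problem Formulation

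A *lead motion* is a function $x:\mathbb R\to\mathbb R$ with Lipschitz derivative such that $x'\ge0$ and $-B\le x''\le A$, where $A,B>0$. At each time $k\epsilon$, $k=1,\dots,T$, the follower chooses an acceleration in $[-b,A]$, where $0<b\le B$. It holds this acceleration for one cycle or until it stops. It knows its own position $x_f$ and speed $v_f$, so the radar gives it a reading of $x(k\epsilon)$.

The packet of cycle $k$ reports $x'(k\epsilon-\tau_k)$. Its age $\tau_k$ is only known to lie in an interval $I=[\tau_0,\tau]\subset[0,\infty)$. The case $I=[0,\tau]$ is the nondeterministic delay of [1], and $I=\{\tau\}$ means that the age is known. A *scenario* $\omega$ is a lead motion together with ages $(\tau_k)_{k\in\mathbb Z}$.

Fix a speed $V>0$, call $x(t)=Vt$ the *cruise*, and write $f(t)=x(t)-Vt$. After centering and scaling, the reading of cycle $k$ is

$$Y_k=\theta_k+\sigma Z_k,\qquad \theta_k=\big(f(k\epsilon),\;w f'(k\epsilon-\tau_k)\big),$$

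where the $Z_k$ are independent standard normal vectors in $\mathbb R^2$. Thus the radar has standard deviation $\sigma$ and the wheel speed has standard deviation $\sigma/w$. The value $w=0$ means that there is no radio. Any packet may be lost, which withholds the second coordinate unless it is resent later.

A *lead strategy* chooses the motion up to time $k\epsilon$ and the age $\tau_k$ before $Z_k$ is drawn. It may use all earlier readings and private randomness, just as a nondeterministic assignment in a hybrid program may depend on the whole state. Apart from the noise, we depart from [1] by fixing the cycle length, bounding the lead's acceleration above, limiting the follower to its guaranteed braking $b$, and allowing $\tau>\epsilon$.

The stopping points $x+x'^2/2B$ and $x_f+v_f^2/2b$ never decrease. Let $s_k$ be the lead's stopping point at time $k\epsilon$, and let $s_k^V$ be its value for the cruise. Let $c_k$ be the follower's stopping point at time $(k+1)\epsilon$, which is fixed by its decision in cycle $k$. Initially the follower is behind the lead and $c_0<s_1$.

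If $c_k<s_k$ for all $k$, there is no collision. Indeed, at a first contact we would have $v_f\ge x'$, so the follower's stopping point would be at least the lead's. Conversely, if $c_k\ge s_k$, the lead forces a collision by braking fully. This is the sampled form of the controllability constraint of [1].

**Definition 1.** An *envelope* is a sequence of bounds $L_k\in[-\infty,\infty)$, each computed from the readings delivered by cycle $k$ and possibly a random seed. Its safe condition is
$$\mathcal S\equiv c_k\le L_k .$$
The follower may use any acceleration satisfying $\mathcal S$, and may always brake at $-b$, which gives $c_k=c_{k-1}$. The envelope has *risk* $\eta$ if, for every lead strategy and loss pattern,
$$\Pr(L_k\ge s_k\text{ for some }k\le T)\le\eta .$$

A follower obeying such an envelope collides with probability at most $\eta$. Conversely, any controller with this guarantee defines an envelope of risk $\eta$ through $L_k=c_k$. Lower bounds for envelopes therefore apply to all controllers.

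We let $\sigma\to0$ and $\eta\to0$, with the other model parameters fixed, so that

$$\sigma\sqrt{2\log T}\to\lambda\in(0,\infty),\qquad \sigma\sqrt{2\log(1/\eta)}\to\kappa\in[0,\infty). \tag{1}$$

Here $\lambda$ is the size of the largest radar error in a typical trip, and $\kappa$ is the size of an error of probability $\eta$. Put $\Lambda=\sqrt{\kappa^2+\lambda^2}$. Write $\Pr_0$ for probability behind the cruise without losses, and define

$$M(g)=\frac1T\sum_{k=1}^T{\Pr}_0\big(L_k\ge s_k^V-g\big).$$

This is the expected fraction of cycles in which the *sensing margin* $g$ is permitted. When both vehicles drive at speed $V$, this margin corresponds to the distance

$$d=\frac{V^2}{2b}-\frac{V^2}{2B}+V\epsilon+g .$$

**Problem 1.** Find the infimum of the margins $g$ for which envelopes of risk $\eta$ can achieve $M(g)\to1$.

We also solve this problem for *window envelopes*. In these, $L_k$ is a deterministic function of $k$ and the last $n+1$ readings, with $n$ independent of $\sigma$. When no packet is lost, the envelope of [1] has this form.

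## III. The Critical Margin $g^*$

Write $\|\theta\|_{[j,k]}^2=\sum_{i=j}^k|\theta_i|^2$. A *continuation of $\omega$ after $j$* is a scenario with the same motion up to time $j\epsilon$ and the same ages up to cycle $j$. Define

$$D=s_0^V-s_0,\qquad P_j=\|\theta\|_{[j,0]},\qquad E_j=\inf_{\omega'}\|\theta(\omega')\|_{[j,\infty)},$$

where $\omega'$ ranges over the continuations after $j$. The *deficit* $D$ is the margin that the scenario consumes at time $0$. The quantity $P_j$ is the signal that the noise must still hide from cycle $j$ on. The *exposure* $E_j$ is the signal that the lead can no longer avoid producing, even if it gives up after cycle $j$. It is finite, because the lead can return to the cruise in finite time from any state.

Let

$$\psi(r)=\max_{0\le\gamma\le1}\Big(\frac{\gamma\lambda^2}{1+\gamma}-\gamma r^2\Big)=\begin{cases}\lambda^2/2-r^2,&0\le r\le\lambda/2,\\ (\lambda-r)_+^2,&r\ge\lambda/2.\end{cases} \tag{2}$$

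This function is continuous and nonincreasing.

**Definition 2.** A scenario is *covert* if $P_j^2\le\kappa^2+\psi(E_j)$ for every $j\le0$. We set

$$g^*=\sup\{D:\ \omega\text{ is covert}\},\qquad G(r)=\sup\{D:\ \|\theta\|_{(-\infty,0]}\le r\}.$$

To interpret the condition, say that a positive quantity $a$ has *exponent* $e$ if $2\sigma^2\log a\to e$. Then $T$ has exponent $\lambda^2$ and $\eta$ has exponent $-\kappa^2$. The proofs will show that the number of attempts that can reach stage $j$ unnoticed is governed by the exponent $\psi(E_j)$. Each then succeeds with a probability of exponent $-P_j^2$.

Both suprema are finite, since $D\le P_0+V^2/2B$. They satisfy

$$G(\kappa)\le g^*\le G\big(\sqrt{\kappa^2+\lambda^2/2}\big)<G(\Lambda). \tag{3}$$

The first two inequalities follow from $0\le\psi\le\lambda^2/2$. For the last one we show that $G$ is strictly increasing. Take a motion that cruises and then stands still for so long before time $0$ that its deficit $D_1$ exceeds $G(r)$. Its past signal has norm at most some $C$, whatever the ages. Lead motions form a convex set, and $D$ is concave on it. Hence $G(r+aC)\ge(1-a)G(r)+aD_1>G(r)$ for $0<a<1$.

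The envelope will need finite versions of these definitions. Let $E_j^n$ be defined like $E_j$, with the norm taken over $[j,j+n]$.

**Lemma 1.**

(a) If $g>g^*$, there are $n\ge1$, $\delta>0$ and a finite set $\mathcal R\subset(0,\lambda]$ with the following property. For every scenario with $D\ge g$, some $j\in[-n,0]$ and $r\in\mathcal R$ satisfy
$$E_j^n\ge r,\qquad P_j^2\ge\kappa^2+\psi(r)+\delta .$$

(b) If $g>G(\Lambda)$, there is $n\ge1$ such that $P_{-n}\le\Lambda+2/n$ implies $D\le g-1/n$.

*Proof.* Consider a sequence of scenarios with $\theta_{-1}$ and $\theta_0$ bounded. As accelerations are bounded, $f(0)$ and $f'(0)$ are bounded too. By the Arzelà–Ascoli theorem, a subsequence converges to a scenario, locally in $C^1$ and pointwise in the ages. The deficit and each $\theta_k$ converge along it.

For (a), suppose that for every $n$ there is a scenario $\omega_n$ with $D\ge g$ such that every $j\in[-n,0]$ satisfies

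$$E_j^n<1/n\quad\text{or}\quad P_j^2\le\kappa^2+\psi(E_j^n)+1/n. \tag{4}$$

Either alternative bounds $|\theta_j|$, so we may assume $\omega_n\to\omega$. Nearly optimal continuations of $\omega_n$ after $j$ have subsequential limits, which are continuations of $\omega$. Fatou's lemma gives $E_j(\omega)\le\liminf E_j^n(\omega_n)$. By (4), $\omega$ satisfies the inequality of Definition 2 at every $j$ with $E_j>0$.

If $E_j=0$, then $\theta_j=0$. In that case $P_j$ is either zero or equal to $P_{j'}$, where $j'\le0$ is the next index with $\theta_{j'}\ne0$. Since $E_{j'}>0$ and $\psi(E_{j'})\le\psi(0)$, the inequality holds at $j$ too. So $\omega$ is covert with $D\ge g>g^*$, a contradiction.

Thus, for some $n$, every scenario with $D\ge g$ violates (4) at some $j$. Put $\delta=1/(2n)$. Choose $\mathcal R$ so that every $e\ge1/n$ has a point $r\le e$ in $\mathcal R$ with $\psi(r)\le\psi(e)+\delta$. This proves (a).

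If (b) failed for every $n$, a limit scenario would have $\|\theta\|_{(-\infty,0]}\le\Lambda$ and $D\ge g$, which is impossible. ∎

## IV. The Lead Strategy $ctrl_l$

We first turn a covert scenario into a maneuver of finite length that can be abandoned at every stage.

The tool is a cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *ramp of length* $\ell$ is a translate of $\chi(\pm t/\ell)$. Suppose that $\theta$ is square summable. Then $f$ and $f'$ are bounded, because $f(k\epsilon)$ and $f''$ are.

Let $0<\zeta<1$, and let $h$ be a product of at most two ramps of length at least $\ell$. Both $(hf)'-hf'$ and $(hf)''-hf''$ are $O(1/\ell)$. So $Vt+\zeta hf$ is a lead motion for large $\ell$. With the same ages, its signal is obtained by multiplying each coordinate of $\theta$ by a number in $[0,\zeta]$ and adding an error of total norm $O(\ell^{-1/2})$. These estimates do not depend on where the ramps are placed.

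**Lemma 2.** Let $g<g^*$. There are an integer $J$, a scenario $\tilde\omega$ with $D>g$, and continuations $\omega^j$ of it after $j=-J,\dots,0$, with two properties. Each $\omega^j$ equals the cruise outside $(-J\epsilon,J\epsilon-\tau)$. Moreover, with $r_j=\|\theta(\omega^j)\|_{[j,\infty)}$,

$$P_j(\tilde\omega)=0\quad\text{or}\quad P_j(\tilde\omega)^2<\kappa^2+\psi(r_j). \tag{5}$$

*Proof.* Take a covert $\omega$ with $D>g$. We may let it return to the cruise after time $0$, so that $\theta$ is square summable. Choose $\zeta<1$ such that $\zeta f$ still has deficit above $g$. Let $h$ be a rising ramp of length $\ell$ that is completed before $j_0\epsilon-\tau$, where $j_0<0$. Let $\tilde\omega$ have deviation $\zeta hf$.

For $j<j_0$, obtain $\omega^j$ by multiplying $\zeta hf$ by a falling ramp of length $\ell$ that starts at $j\epsilon$. Then

$$r_j\le\|\theta\|_{(-\infty,\,j_0+\lceil(\ell+\tau)/\epsilon\rceil]}+O(\ell^{-1/2}),\qquad P_j(\tilde\omega)\le\zeta\sqrt{\kappa^2+\psi(0)}+O(\ell^{-1/2}).$$

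So (5) holds for all these $j$ if first $\ell$ and then $-j_0$ are chosen large.

For the finitely many $j\ge j_0$, we have $P_j(\tilde\omega)=\zeta P_j(\omega)$. Take a nearly optimal continuation of $\omega$ after $j$. Multiply its deviation by $\zeta h$ and by a long falling ramp that starts after time $0$. Then $r_j$ exceeds $E_j(\omega)$ by as little as we wish, and (5) follows from $\zeta<1$.

All these deviations vanish outside one bounded interval, which determines $J$. ∎

**Lemma 3.** For envelopes of risk $\eta$, we have $M(g)\to0$ if $g<g^*$. For window envelopes of risk $\eta$, the same holds if $g<G(\Lambda)$.

*Proof.* Let $C_k=\{L_k\ge s_k^V-g\}$, and suppose that $M(g)\ge2c>0$ along a sequence $\sigma\to0$. Take the maneuver of Lemma 2, and let $\theta$ and $P_j$ refer to $\tilde\omega$. By choosing a residue class modulo $2J+1$, we find $N\sim T/(2J+1)$ disjoint blocks of $2J+1$ cycles such that $\Pr_0(C_k)$ averages at least $c$ over their centers. We index each block by $-J,\dots,J$. No packet will be lost.

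*The strategy.* Let $\varphi$ be the density of $\sigma Z_k$. Put $\rho=\sigma(\log T)^{1/4}$, so that $\rho\to0$ and $\rho/\sigma\to\infty$. Define

$$\beta_k=\exp\Big(-\frac{|\theta_k|^2+2\rho|\theta_k|}{2\sigma^2}\Big),\qquad \mu=\eta\log\frac1\eta,\qquad \pi_j=\frac{\mu}{N}\prod_{k=j}^0\beta_k^{-1}.$$

Then $\mu\to0$, and $N\pi_j$ has exponent $u_j=P_j^2-\kappa^2$. By (5), $u_j<\lambda^2/2$. In particular $\pi=\pi_{-J}$ satisfies $N\pi^2\to0$.

Independently in each block, the lead starts a translated copy of $\tilde\omega$ with probability $\pi$, and cruises otherwise. After the reading $y$ of stage $k\le0$, the attempt survives with probability

$$\mathbf 1\{|y|\le\rho\}\,\frac{\beta_k\varphi(y)}{\varphi(y-\theta_k)},$$

which is at most $1$ by the choice of $\beta_k$. If the attempt does not survive, the lead switches to $\omega^k$. After stage $0$ it follows $\omega^0$ in either case. Call the block *successful* if its attempt survives every stage. At each stage, the surviving readings have subprobability density $\beta_k\varphi(y)\mathbf 1\{|y|\le\rho\}$.

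*The strategy is undetectable.* Let $Q$ and $Q_0$ be the laws of the readings in one block under this strategy and under the cruise. Let $R_j$ be the likelihood ratio, relative to $Q_0$, of adding $\theta_k(\omega^j)$ to the readings with $k\ge j$. Splitting according to the last stage reached gives

$$-\pi\le\frac{dQ}{dQ_0}-1\le\sum_{j=-J}^0\pi_jR_j .$$

We have $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$ for $y\ge-1$, and squared Hellinger distance is subadditive over independent blocks. For the whole trip it is therefore at most

$$N\pi^2+(J+1)^2\sum_jN\,\mathbb E_0\min\big(\pi_jR_j,(\pi_jR_j)^2\big).$$

If $P_j=0$, the $j$-th term is at most $N\pi_j=\mu\to0$. Otherwise, for any $\gamma\in[0,1]$, it is at most

$$N\pi_j^{1+\gamma}\,\mathbb E_0R_j^{1+\gamma}=N\pi_j^{1+\gamma}e^{\gamma(1+\gamma)r_j^2/2\sigma^2}.$$

For the maximizing $\gamma$ in (2), this has exponent $(1+\gamma)(u_j-\psi(r_j))$, which is negative by (5). So the total variation distance between the two laws of all the readings tends to zero.

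*The strategy exceeds the risk.* Let $q_i$ be the conditional $\Pr_0$-probability of $C_k$ at the center of block $i$, given the envelope's seed and the readings before that block. Under the strategy, the conditional probability that block $i$ is successful and $C_k$ occurs is at least

$$\frac\mu N\big(q_i-(J+1)e^{-\rho^2/2\sigma^2}\big).$$

On this event $L_k\ge s_k^V-g>s_k$. By the total variation bound, the expectations of the $q_i$ still average at least $c-o(1)$. Two given blocks are both successful with probability at most $(\mu/N)^2$. Inclusion–exclusion now bounds the risk below by $\mu(c-o(1))-\mu^2/2$. This eventually exceeds $\eta$, a contradiction.

*Window envelopes.* Let $g<G(\Lambda)$. The cutoff gives a scenario that equals the cruise outside a bounded interval, with $D>g$ and past norm $P<\Lambda$. Repeat it in every block, using blocks so long that the window ending at each center sees only its own copy.

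As before, the blocks can be placed so that $\Pr_0(C_k)\ge c/2$ at $cN/2$ or more centers. By the Neyman–Pearson lemma, each of these events now has probability at least $\Phi(\Phi^{-1}(c/2)-P/\sigma)$, where $\Phi$ is the standard normal distribution function. The events are independent, and each implies $L_k>s_k$. So the risk is at least $1-e^{-S}$, where $S$ has exponent $\lambda^2-P^2>-\kappa^2$. This eventually exceeds $\eta$. ∎

## V. The Safe Condition $\mathcal S$

The envelope combines a cautious bound with a bound that is available only while the lead passes an audit.

For $n\ge1$, the *cautious bound* is

$$L_k^{win}=\inf\big\{s_k(\omega'):\ \|Y-\theta(\omega')\|_{[k-n,k]}\le\Lambda+1/n\big\}-1/n .$$

The norm runs over the delivered coordinates. We set $L_k^{win}=-\infty$ if $k\le n$ or the set is empty.

Now fix $g>g^*$, and take $n,\delta,\mathcal R$ from Lemma 1(a). For $r\in\mathcal R$, put

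$$t_r=\min(2r,\lambda),\qquad p_r=\Pr\big(\sigma\|Z\|_{[1,n+1]}>t_r\big),\qquad h_r=\sqrt{Tp_r\log T}.$$

Keep one counter for each $r$ and each residue class modulo $n+1$, starting from zero. When the window $[j,j+n]$ is complete, add

$$X_{j,r}=\mathbf 1\big\{\|Y\|_{[j,j+n]}>t_r\big\}-p_r$$

to the counter of $r$ and the class of $j$. The *audit fails*, permanently, as soon as a counter exceeds its threshold $h_r$.

Let $a_r=\sqrt{\kappa^2+\psi(r)+\delta}$. Choose $0<\rho_0<\min_ra_r$ so that $(a_r-\rho_0)^2\ge a_r^2-\delta/2$ for all $r$. Call a cycle $k>n$ *trusted* if all readings so far have been delivered, the audit has not failed, and $\|Y\|_{[k-n,k]}\le\rho_0$. The safe condition is

$$\mathcal S\equiv\big(c_k\le L_k^{win}\big)\ \vee\ \big(k\text{ is trusted}\ \wedge\ c_k\le s_k^V-g\big). \tag{6}$$

## VI. Verification of $\mathcal S$

A reactive lead might try to steer the counters down, or to cancel the evidence it has already produced. The next lemma rules out both. Let $\mathcal F_k$ be generated by $Z_1,\dots,Z_k$ and all private randomness. Then $\theta_j$ and $E_j^n$ are $\mathcal F_{j-1}$-measurable.

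**Lemma 4.** Let $H_m(a,z)$ be the probability that $|v+\sigma W|^2\le z$, where $W$ is standard normal in $\mathbb R^{2m}$ and $|v|^2=a\ge0$. For every lead strategy,

$$\Pr\big(\|\theta\|^2_{[j,j+m-1]}\ge a,\ \ \|Y\|^2_{[j,j+m-1]}\le z\ \big|\ \mathcal F_{j-1}\big)\le H_m(a,z).$$

Moreover, $H_m(r^2,t^2)\le\Phi((t-r)/\sigma)$ for $r,t\ge0$.

*Proof.* Noncentral chi-square laws increase stochastically with their noncentrality, so $H_m$ is nonincreasing in $a$. This proves the case $m=1$. For $m>1$, condition on $\mathcal F_j$ and use induction. The probability is at most

$$\mathbb E\big[H_{m-1}\big((a-|\theta_j|^2)_+,\,z-|Y_j|^2\big)\,\big|\,\mathcal F_{j-1}\big]=H_m\big(\max(a,|\theta_j|^2),z\big)\le H_m(a,z).$$

The last claim follows by projecting onto the direction of $v$. ∎

**Risk of the cautious bound.** The event $L_k^{win}\ge s_k$ requires $\sigma\|Z\|_{[k-n,k]}>\Lambda+1/n$. The union bound over $k\le T$ has exponent $\lambda^2-(\Lambda+1/n)^2<-\kappa^2$. This risk is therefore $o(\eta)$.

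**Risk of the trusted bound.** In a trusted cycle no reading is missing. We may therefore analyze counters that are fed with all readings, whatever the loss pattern. We also let the strategy run for $n$ cycles beyond $T$.

Lemma 4 with $a=0$ gives $\mathbb E[X_{j,r}\mid\mathcal F_{j-1}]\ge0$. If $E_j^n\ge r$, then $\|\theta\|_{[j,j+n]}\ge r$ however the lead continues. In that case Lemma 4 gives

$$\mathbb E[X_{j,r}\mid\mathcal F_{j-1}]\ge\Delta_r:=\Phi\big((r-t_r)/\sigma\big)-p_r .$$

The exponent of $p_r$ is $-t_r^2$. Since $0\le t_r-r<t_r$, the quantity $\Delta_r$ is eventually positive and has exponent $-(t_r-r)^2$.

Let $U_{j,r}\in\mathcal F_{j-1}$ be the event that the counter which is to receive $X_{j,r}$ has not yet exceeded $h_r$. Within one residue class, $\sum_j\mathbf 1_{U_{j,r}}X_{j,r}\le h_r+1$ always holds. Taking expectations and adding over the classes gives

$$\sum_{j\le T}\Pr\big(U_{j,r},\ E_j^n\ge r\big)\le\frac{(n+1)(h_r+1)}{\Delta_r}. \tag{7}$$

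The right side has exponent $(\lambda^2-t_r^2)/2+(t_r-r)^2$, which equals $\psi(r)$.

Suppose that cycle $k$ is trusted and $s_k^V-g\ge s_k$. Apply Lemma 1(a), with cycle $k$ translated to $0$. It gives $j\in[k-n,k]$ and $r\in\mathcal R$ such that

$$U_{j,r}\text{ holds},\qquad E_j^n\ge r,\qquad\|\theta\|_{[j,k]}\ge a_r,\qquad\|Y\|_{[j,k]}\le\rho_0 .$$

The first two conditions are $\mathcal F_{j-1}$-measurable. By Lemma 4, the last two hold together with conditional probability at most $\Phi((\rho_0-a_r)/\sigma)$. Summing over $k$, $j$ and $r$, and using (7), we bound the risk by

$$\sum_{r\in\mathcal R}\frac{(n+1)^2(h_r+1)}{\Delta_r}\,\Phi\Big(\frac{\rho_0-a_r}{\sigma}\Big).$$

Each term has exponent at most $\psi(r)-a_r^2+\delta/2=-\kappa^2-\delta/2$. This risk is also $o(\eta)$.

**Performance.** Under $\Pr_0$, each counter is a sum of independent centered terms with total variance at most $Tp_r$. By Kolmogorov's inequality, the audit ever fails with probability at most $|\mathcal R|(n+1)/\log T$. Also $\Pr_0(\|Y\|_{[k-n,k]}>\rho_0)\to0$. Hence (6) achieves $M(g)\to1$.

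Finally, let $g>G(\Lambda)$ and take $n$ from Lemma 1(b). With $\Pr_0$-probability tending to one, $\|Y\|_{[k-n,k]}\le1/n$. The set defining $L_k^{win}$ then contains the cruise, and all its members have signal norm at most $\Lambda+2/n$ on the window. So $L_k^{win}\ge s_k^V-g$.

Together with Lemma 3 and (3), this proves the main result.

**Theorem 1.** *Consider the model of Section II in the limit (1).*

1. *If $g<g^*$, every family of envelopes or controllers of risk $\eta$ has $M(g)\to0$.*
2. *If $g>g^*$, the envelope (6) has risk $\eta$ for all small $\sigma$, and $M(g)\to1$.*
3. *For window envelopes, the corresponding threshold is $G(\Lambda)$, which is strictly larger than $g^*$.*

**Example 1 (a controller that realizes the margin).** Assume $V\ge b\epsilon/2$ and a fixed initial state. Whenever (6) permits the target $s_k^V-g$, use the largest acceleration that keeps $c_k$ at or below it. In all other cases, brake. After a bounded initial period, $c_k$ never exceeds the target.

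Once on target, the follower stays there while the target is permitted. To see this, note that acceleration $a$ advances its stopping point by $1+a/b$ times the distance driven. Suppose that this advance was at least $V\epsilon$. If $a\ge0$, the speed has not dropped. If $a<0$, the new speed is at least $V/(1+a/b)+a\epsilon/2\ge V$. In both cases an advance of $V\epsilon$ is feasible again.

Group the cycles into runs of a fixed duration $t\ge4V/A$. A run in which the target is always permitted either removes the lag behind the target or reduces it by at least $At^2/2-Vt\ge Vt$. Any other run adds at most $Vt$ to the lag, and under $\Pr_0$ there are $o(T)$ such runs in expectation. So the actual margin equals $g$ in all but an expected $o(T)$ cycles.

**Example 2 (the value of late packets).** Every lead motion satisfies $x'(0)\ge x'(-t)-Bt$ for $t\ge0$. Averaging this inequality gives, for each integer $i\ge1$,

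$$x'(0)\ge\frac1{i^2\epsilon}\sum_{l=0}^{i-1}\big[x(-l\epsilon)-x(-(l+i)\epsilon)\big]-\big(i-\tfrac12\big)B\epsilon. \tag{8}$$

By Cauchy–Schwarz and the definition of $D$,

$$-f'(0)\le\big(i-\tfrac12\big)B\epsilon+\frac{\sqrt2\,P_{1-2i}}{i^{3/2}\epsilon},\qquad D\le P_0-\frac VBf'(0). \tag{9}$$

Let $w>0$ and $I=\{m\epsilon\}$ for an integer $m\ge0$. Consider a covert scenario and put $j=1-2i$. If $w|f'(j\epsilon)|\ge\lambda$, the packet of cycle $j+m$ carries this deviation in every continuation. Then $E_j\ge\lambda$, and so $P_j\le\kappa$. Otherwise $-f'(0)\le\lambda/w+(2i-1)B\epsilon$. Combining the two cases with (9) gives

$$g^*\le\Lambda+\frac VB\Big(\frac\lambda w+(2i-1)B\epsilon+\frac{\sqrt2\,\kappa}{i^{3/2}\epsilon}\Big). \tag{10}$$

This bound does not depend on the delay.

For a lower bound, let $a_0=\min(A,B)$ and assume $a_0i\epsilon\le V$. Starting at time $-i\epsilon$, let the lead brake at rate $a_0$ for $i$ cycles, accelerate at that rate for $2i$ cycles, and brake for $i$ more. This dip ends on the cruise and has $D\ge a_0Vi\epsilon/2B$. Its radar signal has norm at most $2a_0\epsilon^2i^{5/2}$, which is at most $\lambda/2$ for

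$$i=\big\lfloor(\lambda/4a_0\epsilon^2)^{2/5}\big\rfloor .$$

If the packets show nothing, then $P_j,E_j\le\lambda/2$ for all $j$, so the dip is covert. This happens when $w=0$. It also happens when $I=[0,\tau]$ with $\tau\ge4i\epsilon$, since every packet during the dip can report the speed at its start. If the age is known and at least $i\epsilon$, the packets show nothing up to time $0$, so the dip still bounds $G(\Lambda)$ from below.

Now fix $V,A,B$ and any delay $\tau>0$. Take $\kappa=0$, $w=V/B$ and $\lambda=V\epsilon$, and let $\epsilon=\tau/m\to0$ after the limit (1). Bound (10) with $i=1$ gives the first row below. In the other rows, the dip gives the lower bound and (9) gives the upper bound.

| Packets | Envelopes | Least margin |
|---|---|---|
| known age $\tau$ | all | at most $3V\epsilon$ |
| known age $\tau$ | window | $\Theta(\epsilon^{3/5})$ |
| unknown age in $[0,\tau]$ | all | $\Theta(\epsilon^{3/5})$ |
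| none ($w=0$) | all | $\Theta(\epsilon^{3/5})$ |

The gain in the first row is unbounded. It persists for $\tau>V/B$, where the rule of [1] extracts nothing from a packet. In this regime the gain is lost through uncertainty about the delay, and the length of the delay does not matter.

**Example 3 (an explicit envelope without limits).** The envelope (6) is tuned to one cruise. When packets are exact, as in [1], and have known age $\tau=m\epsilon$ with $m\ge1$, the audit has a simple form that needs no reference trajectory.

Fix an integer $i\ge1$ and a comfortable deceleration $\alpha\in[0,B]$. Write $v_k=x'(k\epsilon)$, and call cycle $k$ *harsh* if $v_k<v_{k-1}-\alpha\epsilon$. Let $S_k$ be the difference quotient in (8), computed from the radar readings of cycles $k-2i+1,\dots,k$. Put

$$z=\frac{2\sigma\sqrt{\log(2m/\eta)}}{i^{3/2}\epsilon},\qquad \hat v_k=\min\Big\{v_{k-m}-\alpha\tau-(2i-1)B\epsilon,\ \ S_k-\big(i-\tfrac12\big)B\epsilon-z\Big\}.$$

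Let $\hat x_k$ be the radar position minus $\sigma\sqrt{2\log(2T/\eta)}$. For $k\ge m+2i$, use $L_k=\hat x_k+(\hat v_k)_+^2/2B$ whenever all packets so far have been delivered and show no harsh cycle. Otherwise put $L_k=-\infty$, or use a fallback envelope and add its risk.

This envelope has risk $\eta$ for all $\sigma$ and $T$. The position bound fails with total probability at most $\eta/2$. For the speed bound, let $\nu$ be the first harsh cycle from $2-m$ on. The bound is used only when $k<\nu+m$, and there are two cases.

- If $\nu>k-2i+1$, at most $2i-1$ of the last $m$ cycles are harsh. The first entry of the minimum is then at most $v_k$.
- Otherwise $S_k$ uses only readings from cycle $\nu$ on. Their noise is still independent and Gaussian, because $\{\nu=j\}\in\mathcal F_{j-1}$. There are at most $m$ such $k$. By (8), the second entry exceeds $v_k$ with probability at most $\eta/2m$ for each.

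Behind any lead with $|x''|\le\alpha$, no cycle is harsh. Without losses, each cycle $k\ge m+2i$ then has $v_k-\hat v_k\le2\alpha\tau+(2i-1)B\epsilon+2z$ with probability at least $1-\eta$. The term linear in the delay has coefficient $2\alpha$, compared with $B$ in [1], and the speed allowance does not grow with the trip length.

## VII. Conclusion

We determined how far the safe distance of [1] can be reduced under Gaussian sensor noise, in the limit (1) and behind a lead vehicle that holds a given cruise. The critical margin $g^*$ bounds every controller from below. It is approached by an envelope that keeps its guarantee against reactive lead vehicles and arbitrary packet loss. Reaching it requires memory of the lead's past behavior, and packets of known age can serve that memory long after they stop describing the present.

The result is first order, and the radar margin grows only like a fifth root of $\log T$, so the gains on ordinary trips may be modest. The lower bound $g^*$ also uses the lead's access to past readings. The exact margin against a lead that sees only the follower's motion remains open, as does the exact margin behind a lead of varying speed.
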